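# Resilient Global Exact Fixed-Time Cooperative Output Regulation of Parametric Strict-Feedback Multi-Agent Systems over Directed Graphs Subject to Denial-of-Service Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cooperative output regulation is studied for strict-feedback agents with known smooth regressors and unknown constant parameters. The exosystem is neutrally stable with a known matrix, and the edges of a directed network can be blocked separately by denial-of-service attacks. A distributed state-feedback strategy is constructed that keeps all signals bounded and makes the regulated outputs exactly zero from a time $T$ on, for all initial conditions and all parameter values. The regressors and their derivatives must be bounded in time, and the attacks must let information from the exosystem reach every agent within a known time. No excitation condition or parameter bound is needed. Any $T$ is admissible that exceeds both this time and the time after which the regressors span no new direction. The strategy uses a common clock and an exploration phase, but no singular gain. For regressors that are time-invariant or analytic in time, and for attacks with a network-wide or edge-wise duration constraint, the infimum of the settling times achievable by locally bounded distributed controllers is found in closed form. An example shows that time-invariant controllers of this class cannot solve the problem in general.

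**Index Terms**—Cooperative output regulation, nonlinear multi-agent systems, fixed-time control, directed graphs, denial-of-service attacks.

## I. Introduction

In cooperative output regulation (COR), the agents of a multi-agent system (MAS) must track references and reject disturbances produced by an exosystem that only some of them can measure. The usual solution combines a distributed observer with local controllers [1]. Denial-of-service (DoS) attacks [2] interrupt the communication on which the observer depends. Resilient designs with asymptotic convergence exist for nonlinear agents [3].

Tasks with a deadline call for fixed-time convergence [4], where one settling time serves all initial conditions. The closest result is that of Cao, Liu, Ye, Zhang and Feng [5, Theorem 2]. For parametric strict-feedback agents under DoS attacks, they bring the regulated outputs into a residual set in a fixed time. The set grows with the unknown parameters, the graph is undirected, and the attacker must leave intervals on which all edges work simultaneously. Directed graphs are left open. Cao, Liu, Zhang and Feng [6] later obtained zero error over directed graphs, for known linear agents and attacks that switch the whole network on and off. Neither paper gives a lower bound on the settling time.

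Unknown parameters make exact fixed-time convergence difficult even for one system; see the review [7]. Prescribed-time stabilizers such as [8], [9] use gains that diverge at the deadline. Finite-time and fixed-time estimators such as [10], [11] assume that the closed-loop trajectory is exciting. To enforce excitation by a deadline, one must steer the state to informative points, and steering appears to require the parameters. This circularity is the main difficulty.

This paper resolves it by an exploration in which every stage raises the rank of the data, whether or not the steering succeeds. The contributions are as follows.

1. For the agents of [5], with regressors and their derivatives bounded in time, the residual set is reduced to $\{0\}$ (Theorem 2). The settling time is independent of the initial conditions and of the parameters. The graph may be directed and may be disconnected at every instant, provided that information from the exosystem can reach all agents within a known time. The controller is an ordinary differential equation, defined everywhere, continuous in the state and piecewise continuous in time.
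2. Suppose the regressors are time-invariant or analytic in time, and the attacks obey a network-wide or edge-wise duration constraint. Then the infimum of the settling times over all regular distributed controllers (Definition 1) is determined exactly (Theorem 3). Under the constraint of [5], with constants $p_d$ and $\nu_d$, it is $p_d\nu_d/(p_d-1)$, unless every agent can infer its reference from its own disturbances. In that case it is zero.
3. For the agents of [5], time-invariant regular controllers cannot achieve zero error in a parameter-independent fixed time in general (Theorem 4). The clock in the design therefore cannot be removed.

Several ingredients are borrowed. Backstepping with nonlinear damping is from [12], and planning through a flat output is from [13]. Motion planning was applied to fixed-time consensus in [14]. Least-squares updates that are exact on the excited subspace appear in [15], and rank-increasing experiments for linear systems in [16]. The alternative "the plan succeeds or something is learned" is familiar from [17]. Division by an auxiliary weight is used in push-sum [18] and in the finite-time estimator of [19]. Finite-time estimation over time-varying directed graphs was obtained in discrete time in [20].

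*Notation:* $\mathrm{col}$ stacks vectors. The image, kernel, adjugate and pseudoinverse of $G$ are $\operatorname{im}G$, $\ker G$, $\operatorname{adj}G$ and $G^+$. Also $\mathrm{sat}(y)=\min\{1,\max\{0,y\}\}$, $f^k$ is the $k$th iterate of $f$, and $\inf\emptyset=\infty$.

## II. Preliminaries and Problem Formulation

### A. Graph Theory

The directed graph $\bar{\mathcal G}$ has nodes $0,1,\dots,N$. Node $0$ is the exosystem and has no incoming edge. An edge $(j,i)$ lets node $j$ send to node $i$. The length of a shortest directed path from $j$ to $i$ is $\mathrm{dist}(j,i)$. Node $0$ is *globally reachable* if $\mathrm{dist}(0,i)<\infty$ for all $i$.

### B. DoS Attacks

An attack is a family $\sigma$ of measurable functions $\sigma_{ij}:[0,\infty)\to\{0,1\}$. Here $\sigma_{ij}(t)=1$ means that $(j,i)$ is an edge and is not blocked at time $t$. The designer knows only a class $\Sigma$ containing $\sigma$.

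Information held by node $j$ at time $t$ can first cross $(j,i)$ at time
$$E_{ij}(t)=\inf\Big\{t'>t:\int_t^{t'}\sigma_{ij}(\tau)\,d\tau>0\Big\},\qquad E_{ij}(\infty)=\infty .$$
The *arrival time* $\tau_{ij}(\sigma,t)$ is the minimum of $E_{j_kj_{k-1}}\circ\dots\circ E_{j_1j_0}(t)$ over all paths $j=j_0,\dots,j_k=i$. It is $\infty$ if there is no path, and $\tau_{ii}(\sigma,t)=t$. Each $E_{ij}$ is nondecreasing and satisfies $E_{ij}(t)\ge t$. Hence cycles never help, and $\tau_{ij}$ is nondecreasing in $t$. Put
$$T_\Sigma(t)=\sup_{\sigma\in\Sigma}\max_i\tau_{i0}(\sigma,t),\qquad T_\Sigma(0^+)=\lim_{t\downarrow0}T_\Sigma(t).$$

Two duration classes are defined by constants $p_d>1$ and $\nu_d>0$.

- In $\Sigma_{\rm net}$, the times in $[0,t]$ at which at least one edge is blocked have measure at most $t/p_d+\nu_d$, for all $t$. This is the constraint of [5].
- In the larger class $\Sigma_{\rm edge}$, the same bound is imposed on each edge separately.

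Let $f(t)=p_d(t+\nu_d)/(p_d-1)$. If $\mathrm{dist}(j,i)<\infty$, then
$$\tau_{ij}(\sigma,t)\le f^{\mathrm{dist}(j,i)}(t)\ \text{ on }\Sigma_{\rm edge},\qquad \tau_{ij}(\sigma,t)\le f(t)\ \text{ on }\Sigma_{\rm net}.\tag{1}$$
Indeed, $t'>f(t)$ means $t'-t-t'/p_d-\nu_d>0$. On $\Sigma_{\rm edge}$ this gives $E_{ij}(t)\le f(t)$ for every edge. On $\Sigma_{\rm net}$, the attack-free times in $[t,t']$ have positive measure. Cut $[t,t']$ into $N$ consecutive intervals that each carry part of this measure, and cross one edge in each.

### C. Useful Definitions and Lemmas

**Lemma 1.** Let $t_r>0$. Every solution of the scalar equation
$$\dot\xi=-\frac{\pi}{t_r}\,\mathrm{sign}(\xi)\big(|\xi|^{1/2}+|\xi|^{3/2}\big)\tag{2}$$
starting at time $0$ satisfies $\xi(t_r)=0$.

*Proof:* $|\xi|$ is nonincreasing. While $\xi\ne0$, the quantity $\arctan|\xi|^{1/2}<\pi/2$ has derivative $-\pi/(2t_r)$. ∎

The next lemma divides by a positive signal with no known lower bound, using only locally Lipschitz functions. Define $\iota(\kappa,\Delta)=\kappa/\max\{\kappa\Delta,1\}$.

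**Lemma 2.** Let $\Delta$ be continuous, positive and nondecreasing on $[t',t'']$. The solution of
$$\dot\kappa=\frac{(1+\kappa)^2}{t''-t'}\,\mathrm{sat}(2-\kappa\Delta),\qquad\kappa(t')=0,\tag{3}$$
exists on $[t',t'']$, and $\iota(\kappa(t''),y)=1/y$ for all $y\ge\Delta(t'')$.

*Proof:* $\kappa$ is nondecreasing and cannot exceed $2/\Delta(t')$, so it exists on $[t',t'']$. If $\kappa(t'')\Delta(t'')<1$, then $\kappa\Delta<1$ throughout. Then $1/(1+\kappa)$ decreases from $1$ at rate $1/(t''-t')$ and vanishes at $t''$, which is impossible. ∎

A controller state that obeys (3) on $[t',t'')$, and is otherwise constant after the reset (2), is called the *gain for $\Delta$ on $[t',t'']$*.

For a square matrix $G$, let $D_k(G)$ be the sum of its principal minors of order $k$, with $D_0=1$. Put $Q_0=0$ and $Q_k(G)=\sum_{j=0}^{k-1}D_{k-1-j}(G)(-G)^j$. Part (ii) below is a form of Decell's formula [21].

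**Lemma 3.** Let $G$ be symmetric and positive semidefinite.

(i) $D_k(G)>0$ if and only if $\operatorname{rank}G\ge k$, and $D_k$ is nondecreasing in the semidefinite order.

(ii) If $\operatorname{rank}G=k$, then $Q_k(G)G/D_k(G)$ is the orthogonal projector onto $\operatorname{im}G$.

*Proof:* $D_k$ is the $k$th elementary symmetric function of the eigenvalues, which are nonnegative and monotone in $G$. This gives (i). In (ii), let $\lambda_1,\dots,\lambda_k$ be the nonzero eigenvalues. Then $D_k(G)I-Q_k(G)G=\prod_j(\lambda_jI-G)$, which vanishes on $\operatorname{im}G$. Also $Q_k(G)G$ vanishes on $\ker G$. ∎

### D. Problem Formulation

As in [5], the agents $i=1,\dots,N$ and the exosystem are
$$\begin{aligned}\dot x_{is}&=x_{i(s+1)}+\phi_{is}^T(t,\bar x_{is})\theta_i+b_{is}v,\quad s=1,\dots,n,\\ e_i&=x_{i1}+R_iv,\qquad \dot v=Sv.\end{aligned}\tag{4}$$
Here $x_{i(n+1)}=u_i$ is the input, $\bar x_{is}=\mathrm{col}(x_{i1},\dots,x_{is})$, and $v\in\mathbb R^q$. Agent $i$ measures $x_i=\bar x_{in}$, but not the regulated output $e_i$. The vectors $\theta_i\in\mathbb R^m$ are unknown. The smooth regressors $\phi_{is}$ and the matrices $b_{is},R_i,S$ are known.

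**Assumption 1.** $T_\Sigma(0^+)<\infty$.

**Assumption 2.** $S$ is diagonalizable over $\mathbb C$ and its spectrum lies on the imaginary axis.

**Assumption 3.** Each $\phi_{is}$ and its partial derivatives up to order $n$ are bounded on $[0,\infty)\times K$ for every compact set $K$.

**Remark 1.** By (1), Assumption 1 holds for both duration classes when node $0$ is globally reachable. It is thus weaker than the attack and graph assumptions of [5]. Assumption 2 is made in [5]. Assumption 3 is automatic for time-invariant regressors. It is not listed in [5], but some such condition is needed for bounded inputs, as $\dot x=u+\theta t$ shows.

Let $\mathcal V_i(t',t'')$ be the span of all $\phi_{is}(\tau,y)$ with $t'<\tau<t''$, $y\in\mathbb R^s$ and $1\le s\le n$. Put
$$T_{\phi,i}=\inf\{t>0:\mathcal V_i(0,t)=\mathcal V_i(0,\infty)\},\qquad T_\phi=\max_iT_{\phi,i}.$$
This number depends on the known model only. It is always finite, because $\mathcal V_i(0,\infty)$ is spanned by finitely many of its generators. It is zero if the regressors are *analytic in time*, meaning real analytic in $t$ for each fixed state. Time-invariant regressors are included.

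**Definition 1.** A *regular distributed controller* has the form
$$(u_i,\dot\xi_i)\in F_i\big(t,x_i,\xi_i,(\sigma_{ij}(t),\sigma_{ij}(t)y_j)_j\big),\qquad y_0=v,\quad y_j=(x_j,\xi_j).$$
The state $\xi_i$ is finite-dimensional. The map $F_i$ has nonempty compact convex values everywhere. It is measurable, bounded on bounded sets, and upper semicontinuous in the arguments other than $t$. The controller is *time-invariant* if no $F_i$ depends on its first argument.

This class contains continuous feedback and Filippov regularizations of locally bounded discontinuous feedback. It excludes gains such as $1/(T-t)$. Closed-loop solutions exist locally and can be continued while they remain bounded [22].

**Definition 2 (Resilient Global Exact Fixed-Time COR Problem).** A regular distributed controller *solves the problem with settling time $T$* if the following holds for all $\theta_1,\dots,\theta_N$, all $\sigma\in\Sigma$, and all initial states of the exosystem, the agents and the controller:

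(a) every maximal solution is defined on $[0,\infty)$, with bounded states and inputs;

(b) $e_i(t)=0$ for all $t\ge T$ and all $i$.

## III. Main Results

An observer is designed first, then the local controllers. Lower bounds follow in Section III-C. Given $T>\max\{T_\Sigma(0^+),T_\phi\}$, fix $0<t_r<T_1<T_2<T$ such that
$$T_\Sigma(t_r)<T_1,\qquad\mathcal V_i(t_r,T_1)=\mathcal V_i(0,\infty)\ \text{ for all }i.\tag{5}$$
Any $T_1$ above the maximum satisfies (5) once $t_r$ is small enough. On $[0,t_r)$, every scalar controller state obeys (2). All controller states are therefore zero at $t_r$, and the state equations below apply for $t\ge t_r$.

### A. Distributed Resilient Fixed-Time Observer

With $w_0=1$ and $\eta_0=v$, agent $i$ runs
$$\dot w_i=(1-w_i)\sum_{j=0}^N\sigma_{ij}w_j,\qquad\dot\eta_i=S\eta_i+\sum_{j=0}^N\sigma_{ij}(\eta_j-w_j\eta_i).\tag{6}$$
Its estimate is $\hat v_i=\iota(\mu_i,w_i)\eta_i$, where $\mu_i$ is the gain for $w_i$ on $[T_1,T_2]$. Only $(w_i,\eta_i)\in\mathbb R^{1+q}$ is transmitted.

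**Theorem 1.** Suppose Assumption 2 holds and $T_\Sigma(t_r)<T_1$. For every $\sigma\in\Sigma$ and every initial condition, the observer states are bounded and $\hat v_i(t)=v(t)$ for all $t\ge T_2$.

*Proof:* From (6),
$$1-w_i(t)=\exp\Big(-\int_{t_r}^t\sum_j\sigma_{ij}w_j\,d\tau\Big),\tag{7}$$
so $w_i<1$. The $w_i$ then solve a linear system with nonnegative coefficients $(1-w_i)\sigma_{ij}$, nonnegative input and zero initial state. Hence they are nonnegative and nondecreasing. Substitution shows that $w_iv$ solves the linear equations for $\eta_i$. It vanishes at $t_r$, so $\eta_i=w_iv$.

If $t'\ge t_r$ and $w_j>0$ on $(t',\infty)$, then (7) gives $w_i>0$ on $(E_{ij}(t'),\infty)$. Induction along a path gives $w_i(t)>0$ for $t>\tau_{i0}(\sigma,t_r)$. In particular $w_i(T_1)>0$. By Lemma 2, $\mu_i$ is bounded and $\hat v_i=\eta_i/w_i=v$ for $t\ge T_2$. ∎

**Remark 2.** With all $w_j=1$, (6) is the observer of [1]. No gain condition or Laplacian eigenvalue is involved in Theorem 1. The controller below never differentiates $\hat v_i$, so the filter chain of [5] is not needed.

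### B. Distributed Resilient Adaptive Fixed-Time Control Strategy

The index $i$ is dropped in this subsection. Put
$$\vartheta=\mathrm{col}(\theta,v(0)),\qquad\psi_s=\mathrm{col}(\phi_s,e^{S^Tt}b_s^T),\qquad\Phi=[\psi_1,\dots,\psi_n].$$
The agent becomes $\dot x=Ax+Bu+\Phi^T(t,x)\vartheta$, where $(A,B)$ is the chain of $n$ integrators. The *model with parameter $a\in\mathbb R^{m+q}$* is this system with $a$ in place of $\vartheta$.

*1) Tracking law.* Define $h(t,x,a)=\mathrm{col}(h_1,\dots,h_n)$ by
$$h_1=x_1,\qquad h_{s+1}=\frac{\partial h_s}{\partial t}+\sum_{l\le s}\frac{\partial h_s}{\partial x_l}(x_{l+1}+\psi_l^Ta).$$
Since $h_s-x_s$ depends only on $(t,\bar x_{s-1},a)$, the map $h(t,\cdot,a)$ is a bijection of $\mathbb R^n$. Along solutions of the model, $h=\mathrm{col}(x_1,\dot x_1,\dots,x_1^{(n-1)})$.

For $\rho=(\rho_0,\dots,\rho_n)$, put $z_0=0$ and $\alpha_0=\rho_0$. For $s=1,\dots,n$, define
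$$\begin{aligned}z_s&=x_s-\alpha_{s-1},\qquad\omega_s=\psi_s-\sum_{l=1}^{s-1}\frac{\partial\alpha_{s-1}}{\partial x_l}\psi_l,\\ \alpha_s&=-z_{s-1}-(1+\|\omega_s\|^2)z_s-\omega_s^Ta+\frac{\partial\alpha_{s-1}}{\partial t}+\sum_{l=1}^{s-1}\frac{\partial\alpha_{s-1}}{\partial x_l}x_{l+1}+\sum_{l=0}^{s-1}\frac{\partial\alpha_{s-1}}{\partial\rho_l}\rho_{l+1}.\end{aligned}\tag{8}$$
For a $C^n$ function $r$, write $\bar r=\mathrm{col}(r,\dots,r^{(n-1)})$. Write $\alpha_n(t,x,a;r)$ for $\alpha_n$ evaluated at $\rho=(r(t),\dots,r^{(n)}(t))$.

**Lemma 4.** Apply $u=\alpha_n(t,x,a;r)$ on $[t',t'']$, with $a$ constant and $r$ of class $C^n$.

(i) For every $\vartheta$ and $x(t')$, the solution exists on $[t',t'']$.

(ii) If $h(t',x(t'),a)=\bar r(t')$ and $\Phi^T(t,x(t))(\vartheta-a)=0$ on $[t',t'']$, then $z=0$ and $h(t,x(t),a)=\bar r(t)$ on $[t',t'']$.

*Proof:* With $z_{n+1}=0$, (8) gives
$$\dot z_s=z_{s+1}-z_{s-1}-(1+\|\omega_s\|^2)z_s+\omega_s^T(\vartheta-a).$$
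Completing squares yields
$$\tfrac{d}{dt}\|z\|^2\le-2\|z\|^2+\tfrac n2\|\vartheta-a\|^2.\tag{9}$$
By triangularity, $x$ is a continuous function of $(t,z,a,\rho)$. This proves (i).

For (ii), let $x^\circ$ solve the model under the same feedback, starting from $z=0$. By (9) with $\vartheta=a$, it keeps $z=0$. Thus $x_1^\circ=r$ and $h(t,x^\circ,a)=\bar r$. Injectivity of $h$ gives $x^\circ(t')=x(t')$. By hypothesis, $x$ also solves the closed-loop model. Uniqueness gives $x=x^\circ$. ∎

*2) Schedule.* Let $\mathcal W(t)$ be the span of the columns of $\Phi(\tau,y)$ over $t_r<\tau<t$ and $y\in\mathbb R^n$. Let $\ell=\dim\mathcal W(T_1)\le m+q$. The following times and waypoints are chosen offline.

**Lemma 5.** There are times
$$t_r<t_0'<t_0<t_1'<t_1<\dots<t_\ell'=T_1<t_\ell=T_2$$
and finite sets $P_k\subset(t_{k-1},t_k')\times\mathbb R^n$, $k=1,\dots,\ell$, whose points have distinct times, such that
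$$\dim\Big(\mathcal Y_k+\sum_{(\tau,y)\in P_k}\operatorname{im}\Phi(\tau,y)\Big)\ge k.\tag{10}$$
Here $\mathcal Y_k$ is either $\{0\}$, or equals $\mathcal W(t_j')$ for some $1\le j<k$ with $\dim\mathcal W(t_j')=j$.

*Proof:* See Appendix A. ∎

For regressors analytic in time, $\mathcal W(t)$ is constant for $t>t_r$. The intermediate times are then arbitrary, and one can take $\mathcal Y_k=\{0\}$.

*3) Adaptive law.* Consider the filters
$$\begin{aligned}\dot\zeta&=x+(t-t_r)(Ax+Bu),&\dot Z&=(t-t_r)\Phi^T(t,x),\\ \dot G&=Z^TZ,&\dot g&=Z^T\big((t-t_r)x-\zeta\big).\end{aligned}\tag{11}$$
For $k=0,\dots,\ell$, the controller contains a copy $(\zeta_k,Z_k,G_k,g_k)$ of (11) whose derivative is set to zero from $t_k$ on. Partition $G_\ell$ and $g_\ell$ according to $\mathrm{col}(\theta,v(0))$, with first block rows $[G^{11},G^{12}]$ and $g^1$. Let $\Pi$ be the orthogonal projector onto $\mathcal V(0,\infty)^\perp$. Put
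$$\Delta_k=D_k(G_k)\ \ (k<\ell),\qquad\Delta_\ell=\det(G^{11}+\Pi),$$
and let $\kappa_k$ be the gain for $\Delta_k$ on $[t_k',t_k]$. With $\hat c=e^{-St}\hat v$, define
$$\begin{aligned}a_k&=\iota(\kappa_k,\Delta_k)\,Q_k(G_k)g_k\qquad(k<\ell),\\ a_\ell&=\mathrm{col}\big(\iota(\kappa_\ell,\Delta_\ell)\operatorname{adj}(G^{11}+\Pi)(g^1-G^{12}\hat c),\ \hat c\big),\\ \hat x_k&=(\zeta_k+Z_ka_k)/(t_k-t_r)\qquad(k\le\ell).\end{aligned}\tag{12}$$

*4) Control law.* For $k<\ell$, let $r_k$ be the Hermite interpolation polynomial determined by
$$\bar r_k(t_k)=h(t_k,\hat x_k,a_k),\qquad\bar r_k(\tau)=h(\tau,y,a_k)\ \text{ for }(\tau,y)\in P_{k+1}.\tag{13}$$
The last reference is
$$r_\ell(\tau)=-Re^{S\tau}\hat c+\chi(\tau),\qquad\tau\ge T_2.\tag{14}$$
Here $\chi=0$ on $[T,\infty)$. On $[T_2,T]$, $\chi$ is the polynomial of degree at most $2n$ with $\chi(T)=\dots=\chi^{(n)}(T)=0$ for which $\bar r_\ell(T_2)=h(T_2,\hat x_\ell,a_\ell)$. With $t_{\ell+1}=\infty$, the input is
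$$u=\begin{cases}\alpha_n(t,x,0;0),&0\le t<t_0,\\ \alpha_n(t,x,a_k;r_k),&t_k\le t<t_{k+1},\quad k=0,\dots,\ell.\end{cases}\tag{15}$$
The references are differentiated with $a_k$, $\hat x_k$ and $\hat c$ held fixed.

All right-hand sides are defined everywhere and continuous in the states, and their explicit time dependence is piecewise continuous. The controller is therefore regular. Apart from (2), it is locally Lipschitz in the states.

**Theorem 2.** Suppose Assumptions 1–3 hold. For every
$$T>\max\{T_\Sigma(0^+),T_\phi\},$$
the strategy consisting of the reset (2), the observer (6) and the controller (11)–(15) solves the resilient global exact fixed-time COR problem with settling time $T$.

*Proof:* The observer does not depend on the agents' states, so Theorem 1 applies. Consider one agent.

*Step 1 (data).* While the solution exists, (11) gives
$$(t-t_r)x-\zeta=Z\vartheta,\qquad g=G\vartheta.\tag{16}$$
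The matrix $G(t)$ is positive semidefinite and nondecreasing. For $t>t_r$, continuity gives
$$G(t)d=0\iff Z(\tau)d=0\text{ on }[t_r,t]\iff\Phi^T(\tau,x(\tau))d=0\text{ on }[t_r,t].\tag{17}$$
Thus $\operatorname{im}G(t)$ is spanned by the columns of $\Phi$ along the trajectory, and it lies in $\mathcal W(t)$.

Next, $\operatorname{rank}G(t_k')\ge k$ implies $\Delta_k(t_k')>0$. For $k<\ell$ this is Lemma 3(i). For $k=\ell$, the rank bound gives $\ker G(T_1)=\mathcal W(T_1)^\perp$. Suppose $d^T(G^{11}+\Pi)d=0$ at $T_1$. Then $\Pi d=0$ and $\mathrm{col}(d,0)\perp\mathcal W(T_1)$. The latter means $d\perp\mathcal V(t_r,T_1)$, so $d=\Pi d=0$ by (5).

Each $\Delta_k$ is nondecreasing. Hence, by Lemma 2, $\operatorname{rank}G(t_k')\ge k$ implies that $\kappa_k$ does not escape and
$$\iota(\kappa_k,\Delta_k)=1/\Delta_k\quad\text{for }t\ge t_k.\tag{18}$$
The gain $\kappa_k$ affects no other state before $t_k$.

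*Step 2 (exploration).* The claim is that, for $k=0,\dots,\ell$, the solution exists on $[0,t_k]$ and $\operatorname{rank}G(t_k')\ge k$. For $k=0$ this follows from Lemma 4(i) and Step 1.

Suppose the claim holds up to some $k<\ell$. On $[t_k,t_{k+1}]$, the vector $a_k$ and the polynomial $r_k$ are fixed. By Lemma 4(i), $x$ and the filters exist there. By Step 1, only the rank bound remains to be shown.

Assume that $\operatorname{rank}G(t_{k+1}')\le k$. Then $G(t_k)$ and $G(t_{k+1}')$ both have rank $k$, and they have the same kernel. By (16), (18) and Lemma 3(ii), $\vartheta-a_k$ lies in this kernel. By (17),
$$Z_k(\vartheta-a_k)=0,\qquad\Phi^T(t,x(t))(\vartheta-a_k)=0\ \text{ on }[t_k,t_{k+1}'].$$
The first identity and (16) give $\hat x_k=x(t_k)$. Lemma 4(ii) now gives $h(t,x(t),a_k)=\bar r_k(t)$ on $[t_k,t_{k+1}']$. By (13), $x(\tau)=y$ for every $(\tau,y)\in P_{k+1}$. Therefore $\operatorname{im}G(t_{k+1}')$ contains $\operatorname{im}\Phi(\tau,y)$ for all these points.

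It also contains $\mathcal Y_{k+1}$. Indeed, suppose $\mathcal Y_{k+1}=\mathcal W(t_j')$ has dimension $j\le k$. Its subspace $\operatorname{im}G(t_j')$ has dimension at least $j$ by induction, so the two coincide. Now (10) gives $\operatorname{rank}G(t_{k+1}')\ge k+1$, a contradiction.

*Step 3 (identification).* For $t\ge T_2$, Theorem 1 gives $\hat c=v(0)$. Then $g^1-G^{12}\hat c=G^{11}\theta$ by (16). Since $\Pi\phi_s\equiv0$, one has $G^{11}\Pi=0$, and hence $(G^{11}+\Pi)(I-\Pi)=G^{11}$. With (18), this shows that $a_\ell=\mathrm{col}((I-\Pi)\theta,v(0))$ is constant. Consequently,
$$\Phi^T(t,y)(\vartheta-a_\ell)=0\quad\text{for all }t\ge0,\ y\in\mathbb R^n.\tag{19}$$

*Step 4 (regulation and boundedness).* By (16) and (19), $\hat x_\ell=x(T_2)$. The function $r_\ell$ is $C^n$ and equals $-Rv$ on $[T,\infty)$. By Lemma 4, the solution exists for all $t\ge T_2$, with $z=0$ and $x_1=r_\ell$. Hence $e(t)=0$ for $t\ge T$.

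All signals are bounded on $[0,T]$. After $T$, the filters and gains are constant, $x_s=\alpha_{s-1}$, and $u=\alpha_n$. Each $\alpha_s$ is a polynomial in $\bar x_s$, $a$, $\rho$ and the derivatives of $\psi_1,\dots,\psi_s$ of order less than $s$. Assumptions 2 and 3 therefore bound $x_1,\dots,x_n$ and $u$ successively. ∎

Because no gain is singular, small perturbations cause only small errors.

**Corollary 1.** In Theorem 2, fix the parameters, the attack and the initial condition. Add measurable disturbances to $\dot x_i$ and measurable noise to the measurements of $x_i$, all bounded by $\delta$. There are $\delta_0,K>0$, depending on the fixed data, such that for $\delta\le\delta_0$ all signals are bounded and $|e_i(t)|\le K\delta$ for $t\ge T$.

*Proof:* The reset and the observer are unaffected. The other equations are locally Lipschitz in the states and perturbations. By Gronwall's inequality, the solution stays within $O(\delta)$ of the unperturbed one on $[0,T]$. Afterwards the controller uses the reference $-Rv$ and a constant $a'=a_\ell+O(\delta)$.

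Compute $z$ from the true state and $a'$, so that $z(T)=O(\delta)$. By (19), $\vartheta$ may be replaced by $a_\ell$ in (9). While $\|z\|\le1$, Assumptions 2 and 3 show that the perturbations change $\dot z$ by $O(\delta)$, uniformly in $t$. Thus $\frac d{dt}\|z\|^2\le-\|z\|^2+O(\delta^2)$. For small $\delta$, it follows that $z=O(\delta)$ on $[T,\infty)$, where $e=z_1$. Boundedness follows as in Step 4. ∎

**Remark 3.** The input (15) can jump only at the $\ell+1$ scheduled times. A continuous input is obtained by adding an integrator to each agent and applying Theorem 2, with $n+1$ in Assumption 3. This does not change $T_\phi$.

**Remark 4.** Exactness has a price. Exploration moves the agents even if their errors start at zero, so Lyapunov stability from $t=0$ is not claimed. The signal bounds depend on the initial conditions, the parameters and the attack. Short stages generally require large inputs.

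### C. The Least Settling Time

An agent may learn part of $v$ from its own disturbances and pass it on. A sharp bound must account for this. Let $\mathcal N_0=\{0\}$ and, for $j\ge1$,
$$\mathcal N_j=\{c\in\mathbb R^q:\ \Phi_j^T(t,y)\,\mathrm{col}(d,c)\equiv0\text{ for some }d\in\mathbb R^m\}.$$
These are the changes of $v(0)$ that a change of $\theta_j$ can hide from agent $j$. Call a nonempty node set $J$ *sufficient for $i$* if $R_ie^{St}c\equiv0$ for every $c\in\bigcap_{j\in J}\mathcal N_j$. Every set containing $0$ is sufficient. With minima taken over the sets sufficient for agent $i$, put
$$T^*(t)=\sup_{\sigma\in\Sigma}\max_i\min_J\max_{j\in J}\tau_{ij}(\sigma,t),\qquad L=\max_i\min_J\max_{j\in J}\mathrm{dist}(j,i).$$

**Theorem 3.** Suppose Assumptions 1–3 hold.

(i) No regular distributed controller solves the problem with $T<T^*(0)$.

(ii) If the regressors are analytic in time, the problem is solvable with every $T>T^*(0^+)$.

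(iii) For $\Sigma=\Sigma_{\rm edge}$,
$$T^*(0)=T^*(0^+)=p_d\nu_d\Big[\Big(\frac{p_d}{p_d-1}\Big)^{L}-1\Big].\tag{20}$$
For $\Sigma=\Sigma_{\rm net}$, the same holds with $\min\{L,1\}$ in place of $L$.

Hence, for regressors analytic in time and either duration class, the value in (iii) is the infimum of the settling times achievable by regular distributed controllers.

*Proof:* See Appendix B. ∎

The last result shows that neither the term $T_\phi$ nor the clock can be removed from Theorem 2.

**Theorem 4.** (i) Suppose that, for some agent $i$, $R_i\ne0$, $\phi_{is}=0$ for $s<n$, and $\phi_{in}$ depends only on $(t,x_{i1})$. Then no regular distributed controller solves the problem with $T<T_{\phi,i}$.

(ii) There is an attack-free system (4) with $N=n=m=1$ and a time-invariant regressor, satisfying Assumptions 1–3, for which no time-invariant regular controller solves the problem with any $T$.

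*Proof:* See Appendix C. ∎

**Remark 5.** If all $b_{is}=0$ and all $R_i\neq0$, the sufficient sets are those containing $0$, so $T^*=T_\Sigma$. Suppose also that every agent has the form in Theorem 4(i), which is automatic for $n=1$. Then, for both duration classes, the bound of Theorem 2 is the exact infimum without any analyticity.

## IV. An Example

Consider the four manipulators of [5]. There $n=3$, $R_i=[1,0]$, $b_{i2}=[0,1]$, $b_{i1}=b_{i3}=0$, and
$$\phi_{i1}=0,\quad\phi_{i2}=\mathrm{col}(\sin x_{i1},x_{i2},0,0),\quad\phi_{i3}=\mathrm{col}(0,0,x_{i2},x_{i3}),\quad S=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$
The agents form the undirected cycle $1$–$2$–$3$–$4$–$1$, and agents $1$ and $2$ receive $v$. The attack constants are $p_d=4$ and $\nu_d=0.1$. With the gains chosen in [5], the bound reported for reaching a residual set is $48.2446$ s. The values below follow from the theorems, not from simulation.

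Here $T_\phi=0$. On $\Sigma_{\rm net}$, Theorem 2 gives zero error for every $T>2/15$ s. For instance, $t_r=0.01$, $T_1=0.15$, $T_2=0.17$ and $T=0.2$ satisfy (5), because $f(0.01)<0.147$. Since
$$\psi_{i2}=\mathrm{col}(\sin x_{i1},x_{i2},0,0,-\sin t,\cos t),$$
the columns of $\Phi_i$ span $\mathbb R^6$, and there are six exploration stages.

The same computation gives $\mathcal N_i=\{0\}$ for an agent subject to the disturbance. An agent with $b_{i2}=0$ has $\mathcal N_i=\mathbb R^2$. Theorem 3 then gives the following infima.

| Disturbance acts on | $L$ | $\Sigma_{\rm net}$ | $\Sigma_{\rm edge}$ |
|---|---|---|---|
| all agents, as in [5] | 0 | 0 | 0 |
| agent 3 only | 1 | 2/15 s | 2/15 s |
| no agent | 2 | 2/15 s | 14/45 s |

## V. Conclusions

Under Assumptions 1–3, practical fixed-time COR of parametric strict-feedback agents has been strengthened to exact fixed-time COR, over directed graphs and under edge-wise DoS attacks. For regressors analytic in time and the two duration classes, the infimum of the settling times of regular controllers has been determined. Two questions remain open. One is the exact infimum for general smooth time-varying regressors. The other is whether time-invariant controllers suffice when the regressors are time-invariant and analytic in the state.

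## Appendix A: Proof of Lemma 5

For $\ell=0$ there is nothing to choose. Otherwise put $\mathcal W(t_r)=\{0\}$, $\gamma_0=t_r$, and
$$\gamma_k=\sup\{t\in[t_r,T_1]:\dim\mathcal W(t)<k\},\qquad\mathcal Y_k=\mathcal W(\gamma_k).$$
For $t>t_r$, the space $\mathcal W(t)$ is spanned by finitely many columns taken at times before $t$. So $\mathcal W(t)=\mathcal W(t-\delta)$ for small $\delta>0$. It follows that $\dim\mathcal Y_k<k$ and $\gamma_0\le\gamma_1\le\dots\le\gamma_\ell<T_1$. Also $\dim\mathcal W(t)\ge k$ for $t>\gamma_k$.

Proceed backwards from $t_\ell'=T_1$. Suppose $t_k'>\gamma_k$ is given. By continuity, $\mathcal W(t_k')$ is spanned by $\mathcal Y_k$ and the columns of $\Phi(\tau,y)$ with $\gamma_k<\tau<t_k'$. Hence a finite set $P_k$ of such points satisfies (10). A small perturbation makes their times distinct and preserves (10). Choose $t_{k-1}'<t_{k-1}$ above $\gamma_{k-1}$ and below all times in $P_k$. If $\gamma_{k-1}<\gamma_k$, choose them below $\gamma_k$ as well.

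Finally, suppose $j=\dim\mathcal Y_k\ge1$. Then $j<k$ and $\gamma_j<\gamma_k=\gamma_{j+1}$. By construction $\gamma_j<t_j'<\gamma_k$. Thus $\mathcal W(t_j')\subset\mathcal Y_k$ has dimension at least $j$, and equals $\mathcal Y_k$. ∎

## Appendix B: Proof of Theorem 3

*Part (i).* Suppose a controller solves the problem with $T<T^*(0)$. Choose $\sigma$, $i$ and $t^*$ with
$$T<t^*<\min_J\max_{j\in J}\tau_{ij}(\sigma,0).$$
For $0\le t<t^*$, let $U(t)=\{j:\tau_{ij}(\sigma,t)<t^*\}$. These sets contain $i$ and are nonincreasing in $t$. The set $U(0)$ is not sufficient for $i$. Hence $0\notin U(0)$, and there are vectors $c$ and $d_j$ with
$$R_ie^{St}c\not\equiv0,\qquad\Phi_j^T\mathrm{col}(d_j,c)\equiv0\ \text{ for }j\in U(0).$$

Split $[0,t^*)$ into finitely many intervals in whose interiors $U$ is constant. On each, $\sigma_{kj}=0$ almost everywhere for $k\in U$ and $j\notin U$. Otherwise there would be interior points $t<t'$ with $E_{kj}(t)\le t'$. Then $\tau_{ij}(\sigma,t)\le\tau_{ik}(\sigma,t')<t^*$, which puts $j$ in $U$.

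Take a closed-loop solution with $v(0)=0$ and all $\theta_j=0$. Construct a second one with $v(0)=c$, with $\theta_j=d_j$ for $j\in U(0)$, and with the other data unchanged. On each successive interval, let the agents in $U$ follow the first solution. This is admissible because their plant equations are unchanged and they receive nothing from outside $U$. Solve the inclusions of the other agents with these signals as inputs. By Definition 2(a), no finite escape occurs.

The two solutions have the same $x_{i1}$ on $[0,t^*)$. Definition 2(b) forces $R_ie^{St}c=0$ on $(T,t^*)$, and hence for all $t$ by analyticity. This is a contradiction.

*Part (ii).* Choose $0<t_r<t_s<T_1<T_2<T$ with $T^*(t_s)<T_1$. Each agent runs the exploration of Section III-B with two changes. The schedule ends at $t_\ell'<t_\ell=t_s$, and $\Delta_\ell$ and $a_\ell$ are defined by the formulas for $k<\ell$.

By analyticity, $\mathcal W(t)$ is the span of all columns of $\Phi$ for every $t>t_r$. Step 2 of the proof of Theorem 2 shows that $\operatorname{im}G(t_s)$ equals this span. Lemma 3(ii) then gives (19). Hence the last $q$ entries $c_j$ of agent $j$'s vector $a_\ell$ satisfy $c_j-v(0)\in\mathcal N_j$. Put $c_0=e^{-St}v=v(0)$.

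From $t_s$ on, run one copy of (6) with $S=0$ for each source $j=0,\dots,N$. In that copy node $j$ sends $(w_{jj},\eta_{jj})=(1,c_j)$, and all other nodes start from zero. As in Theorem 1, $\eta_{ij}=w_{ij}c_j$, where $w_{ij}\in[0,1]$ is nondecreasing and is positive for $t>\tau_{ij}(\sigma,t_s)$.

Let $C_j$ be the orthogonal projector onto $\mathcal N_j^\perp$, and let $C_J=\sum_{j\in J}C_j$. These are known constant matrices. The vector
$$c_J=C_J^+\sum_{j\in J}C_jc_j=C_J^+C_Jv(0)$$
differs from $v(0)$ by an element of $\ker C_J=\bigcap_{j\in J}\mathcal N_j$. Summing over the sets sufficient for $i$, put
$$w_i=\sum_J\prod_{j\in J}w_{ij},\qquad\eta_i=\sum_JC_J^+\sum_{j\in J}C_j\eta_{ij}\prod_{k\in J\setminus\{j\}}w_{ik}=\sum_Jc_J\prod_{j\in J}w_{ij}.$$
Then $w_i$ is nondecreasing and $w_i(T_1)>0$. Let $\mu_i$ be the gain for $w_i$ on $[T_1,T_2]$. For $t\ge T_2$, the vector $\hat c_i=\iota(\mu_i,w_i)\eta_i$ is a convex combination of the $c_J$. Therefore $R_ie^{S\tau}\hat c_i(t)=R_iv(\tau)$ for all $\tau$.

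On $[t_s,T_2)$, the agent applies $\alpha_n(t,x,0;0)$, so Lemma 4(i) excludes escape. One more copy of (11), stopped at $T_2$, gives $\hat x_\ell=(\zeta+Za_\ell)/(T_2-t_r)$. From $T_2$ on, the agent applies $\alpha_n(t,x,a_\ell;r_\ell)$ with $\hat c_i$ in (14). This controller is regular, and Step 4 of the proof of Theorem 2 applies unchanged.

*Part (iii).* Since $f(t)+p_d\nu_d=\frac{p_d}{p_d-1}(t+p_d\nu_d)$, the right side of (20) is $f^L(0)$. If $L=0$, then $T^*(t)=t$ and the claim holds. Let $L\ge1$. By (1), $T^*(0^+)\le f^L(0)$ on $\Sigma_{\rm edge}$ and $T^*(0^+)\le f(0)$ on $\Sigma_{\rm net}$. As $T^*$ is nondecreasing, it remains to bound $T^*(0)$ from below.

Let agent $i$ attain $L$. Every set sufficient for $i$ then contains a node at distance at least $L$ from which information must travel to $i$. Blocking on a single interval $[t,f(t)]$ satisfies the duration bound, by the definition of $f$.

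For $\Sigma_{\rm net}$, block all edges on $[0,f(0)]$. Then $\tau_{ij}(\sigma,0)\ge f(0)$ for $j\ne i$, so $T^*(0)\ge f(0)$.

For $\Sigma_{\rm edge}$, give node $j$ the level $\max\{0,L-\mathrm{dist}(j,i)\}$. Block each edge leaving a node of level $k$ on $[f^k(0),f^{k+1}(0)]$. The level rises by at most one along an edge. By induction along a path, information starting at level $0$ reaches a node of level $k$ no earlier than $f^k(0)$. Agent $i$ has level $L$, and every sufficient set contains a node of level $0$. Hence $T^*(0)\ge f^L(0)$. ∎

## Appendix C: Proof of Theorem 4

Both parts rest on one observation. Let agent $i$ have the form in (i), and let a regular controller solve the problem with settling time $T$. Put $r=-R_iv$ and $\beta(t)=\phi_{in}^T(t,r(t))d$ for some $d\in\mathbb R^m$. For $t^*\ge T$, the following cannot both hold:

- (A) One trajectory on $[0,t^*]$ solves the closed loop with $\theta_i=\lambda d$ for every $\lambda\in\mathbb R$, the other data being fixed.
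- (B) For every $\delta>0$, $\beta$ is not identically zero on $[t^*,t^*+\delta]$.

To see this, assume (A) and continue the trajectory for each $\lambda$. After $t^*$ one has $x_{i1}=r$. The first $n-1$ equations of (4) then determine $x_i$ as a smooth function independent of $\lambda$. The last equation gives
$$u_i=\dot x_{in}-b_{in}v-\lambda\beta\quad\text{almost everywhere.}\tag{21}$$
The remaining closed-loop states start from a common point at $t^*$. They obey an inclusion that does not contain $\lambda$ and is bounded on bounded sets. Hence there are $\delta,K>0$, independent of $\lambda$, such that these states and $u_i$ are bounded by $K$ on $[t^*,t^*+\delta]$. Under (B), this contradicts (21) for large $\lambda$.

*Part (i).* Suppose $T<T'<T_{\phi,i}$. Choose $d$ orthogonal to $\mathcal V_i(0,T')$ but not to $\mathcal V_i(0,\infty)$. Then $\phi_{in}^T(t,y)d=0$ for $t\le T'$ and all $y$, while $\phi_{in}^T(t^\circ,y^\circ)d\ne0$ for some $t^\circ>T'$ and $y^\circ$. Since $R_i\ne0$, one can choose $v(0)$ with $r(t^\circ)=y^\circ$.

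Let $t^*=\inf\{t\ge0:\beta(t)\ne0\}\ge T'$, so that (B) holds. Along a solution with $\theta_i=0$, one has $x_{i1}=r$ after $T$. Therefore $\phi_{in}^T(t,x_{i1}(t))d=0$ on $[0,t^*]$, and (A) holds too. This is a contradiction.

*Part (ii).* Take $\dot x=u+\theta\phi(x)$, with $\phi(y)=e^{-1/(y-1)}$ for $y>1$ and $\phi(y)=0$ otherwise. Let $S$ consist of two rotation blocks with frequencies $1$ and $\sqrt2$, let $R=[1,0,1,0]$, and let $\sigma_{10}\equiv1$. Suppose a time-invariant regular controller has settling time $T$.

Put $t^\circ=2T+1$ and choose $v(0)$ so that
$$r(t)=c\big[\cos(t-t^\circ)+\cos(\sqrt2(t-t^\circ))\big].$$
The bracket attains the value $2$ only at $t^\circ$, because $\sqrt2$ is irrational. So for $c$ slightly above $1/2$, one has $r<1$ on $[0,2T]$ and $r(t^\circ)>1$. Let $\bar t=\inf\{t\ge0:r(t)>1\}>2T$.

A solution with $\theta=0$ has $x=r\le1$ on $[T,\bar t]$. This piece therefore solves the closed loop for every $\theta$. By time invariance, it can be shifted to start at time $0$. The shifted trajectory satisfies (A) and (B) with $d=1$ and $t^*=\bar t-T>T$, a contradiction. ∎
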